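# The Complexity of Solvability and Stability for Generalized Order Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-tuple of tensors of type $\mathbb R_0$ with nonzero degree is known to be of type $\mathbb Q$. We study the remaining case of degree zero. For every fixed order $N\ge3$ and every fixed $K\ge1$, with rational data and variable dimension, we prove that deciding type $\mathbb Q$, type $\mathbb Q_0$, stability, and stability at a given solution are all complete for the class $\forall\exists\mathbb R$. Hardness already holds for tuples of type $\mathbb R_0$ and degree zero. We also construct such tuples that are not of type $\mathbb Q$, although a Gaussian constant term is unsolvable only with probability doubly exponentially small in the dimension.

**AMS subject classifications:** 90C33, 15A69, 68Q17, 14P10

**Key words:** Generalized order tensor complementarity problems, $\mathbb Q$ tensors, stability, degree theory, theory of the reals.

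## 1. Introduction

Two basic questions about a complementarity problem are whether it is solvable for every constant term, and whether its solutions survive small changes of the data. Degree theory gives sufficient conditions for both. Gowda and Sznajder [7] developed this approach for the generalized order linear complementarity problem, and Gowda [6] for polynomial and tensor complementarity problems. Che, Qi and Wei [4] introduced the generalized order tensor complementarity problem (GOTCP). They showed that a tuple of type $\mathbb R_0$ with nonzero degree is of type $\mathbb Q$, and that a bounded solution set or an isolated solution with nonzero degree is stable. Related vertical and horizontal models are treated in [12,16].

A nonzero degree is not necessary for type $\mathbb Q$, even for matrices; see [5,18]. Characterizations of $\mathbb Q$ tensors are known in special classes, such as nonnegative tensors [9,17]. It is natural to ask whether the conditions of [4] can be completed to a characterization that is simpler than the definition.

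Many tensor problems are NP-hard [8], and several are complete for the existential theory of the reals [13]. The next level, $\forall\exists\mathbb R$, has fewer known complete problems. Bürgisser and Cucker [3] obtained completeness results at this level for maps given by arbitrary algebraic circuits. The Hausdorff distance between semialgebraic sets is complete by the work of Jungeblut, Kleist and Miltzow [10] and of Schaefer and Štefankovič [14]. We know of no earlier classification of the complexity of recognizing $\mathbb Q$ tensors or stable GOTCPs.

In this paper, we prove that these problems are $\forall\exists\mathbb R$-complete for each fixed order $N\ge3$ and each fixed number $K\ge1$ of tensors. The hard instances are of type $\mathbb R_0$ and have degree zero. Thus the case left undecided by [4, Theorems 3.1, 5.1 and 5.3] is as hard as an arbitrary universal-existential sentence over the reals. Taking $K=1$ gives the result for ordinary $\mathbb Q$ tensors.

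The usual way to encode a computation is to add auxiliary equations. Here every equation receives its own arbitrary constant term, which can destroy the computation. We deal with this in two steps. An inner map has solutions so large that, for constant terms in a certain cone, the unwanted terms are negligible. Two further variables then supply a solution for every constant term outside this cone, and create none in a smaller cone.

Section 2 recalls the definitions and the results that we use. Section 3 converts a sentence into a square quadratic system, and Section 4 converts this system into tensors. Sections 5 and 6 give the results on solvability and stability. Section 7 lists some open questions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones, and $\wedge$ for the componentwise minimum. For a real tensor $\mathcal A$ of order $N$ and dimension $I$,
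$$(\mathcal Ax^{N-1})_i=\sum_{i_2,\dots,i_N}a_{ii_2\cdots i_N}x_{i_2}\cdots x_{i_N}.$$
Throughout the paper,
$$\theta_j=2^{-2^j},\qquad\text{so that}\qquad \theta_0=\tfrac12,\quad \theta_j=\theta_{j-1}^2 .$$

### 2.1. Basic definitions

Let $\widehat{\mathcal A}=\{\mathcal A_1,\dots,\mathcal A_K\}$ and $\widehat q=\{q_1,\dots,q_K\}$. The problem $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat q)$ is the equation
$$x\wedge(\mathcal A_1x^{N-1}+q_1)\wedge\cdots\wedge(\mathcal A_Kx^{N-1}+q_K)=0. \tag{2.1}$$
Its solution set is $\mathrm{SOL}(\widehat{\mathcal A},\widehat q)$. It is feasible if the left side is nonnegative for some $x$. The norm of a tuple is the Euclidean norm of the list of all its entries. The following notions are from [4].

**Definition 2.1.** The tuple $\widehat{\mathcal A}$ is of

1. *type $\mathbb R_0$* if $\mathrm{SOL}(\widehat{\mathcal A},0)=\{0\}$;
2. *type $\mathbb Q$* if (2.1) is solvable for every $\widehat q$;
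3. *type $\mathbb Q_0$* if (2.1) is solvable whenever it is feasible.

The *degree* of a tuple of type $\mathbb R_0$ is the Brouwer degree at the origin of the left side of (2.1) with $\widehat q=0$.

**Definition 2.2.** $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat q)$ is *stable* if, for each $\varepsilon>0$, all data $(\widehat{\mathcal A}',\widehat q')$ close enough to $(\widehat{\mathcal A},\widehat q)$ have a solution within distance $\varepsilon$ of $\mathrm{SOL}(\widehat{\mathcal A},\widehat q)$. It is *stable at* $x_*$ if $x_*$ is an isolated solution and the same holds with $\{x_*\}$ in place of the solution set.

**Theorem 2.1** ([4, Theorem 3.1]). *A tuple of type $\mathbb R_0$ with nonzero degree is of type $\mathbb Q$.*

We use the homotopy invariance and the product formula for the degree. We also use the fact that the gradient of a smooth function has index one at an isolated critical point which is a local minimum [1].

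### 2.2. Sentences over the reals

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall x\,\exists y\ \Theta(x,y)$. Here $x,y$ are real vectors, and $\Theta$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The complementary problems form $\exists\forall\mathbb R$. The class $\forall\exists\mathbb R$ contains $\Pi_2^p$, and hence NP and coNP.

We state the complete problem of Schaefer and Štefankovič after an affine change of the intervals.

**Theorem 2.2** ([14]). *Deciding sentences*
$$\forall b\in[-1,1]^n\ \ \exists c\in[-1,1]^{n'}:\quad f(b,c)=0 \tag{2.2}$$
*is $\forall\exists\mathbb R$-complete, where $f$ is an integer polynomial whose degree is bounded by an absolute constant.*

The next lemma is standard in this subject; compare [3,10,14].

**Lemma 2.1.** *Fix bounds on the degrees and on the number of quantifier blocks. From a prenex formula $\Theta(t)$ with rational coefficients and one free variable, one can compute in polynomial time an integer $J\ge1$, written in unary, such that the truth value of $\Theta$ is constant on $(0,\theta_J]$.*

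*Proof.* By quantifier elimination [2, Theorem 14.16], $\Theta$ is equivalent to a quantifier-free formula whose integer coefficients have at most $2^P$ bits. Here $P$ is a fixed polynomial in the length of $\Theta$. By Cauchy's bound, no nonzero polynomial in that formula has a root in $(0,\theta_{P+2}]$. $\square$

The number $\theta_J$ can be defined inside a formula by $J$ quadratic equations.

## 3. Quadratic tests

**Definition 3.1.** A *test* is a triple $(W,v,L)$. The maps $W:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ and $v:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are rational polynomial maps of degree at most two, and $L\ge1$ is an integer written in unary. Let $\|a\|\le1$.

(a) The point $a$ *passes* if there is an open ball $\Omega$ inside the unit ball of $\mathbb R^m$ such that
$$\|W(a,\cdot)\|\ge\theta_L\ \text{ on }\partial\Omega,\qquad v(a,\cdot)\ge\theta_L\ \text{ on }\overline\Omega,\qquad \deg(W(a,\cdot),\Omega,0)\ne0 .$$

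(b) The point $a$ *fails* if no $u\in\mathbb R^m$ satisfies $W(a,u)=0$ and $v(a,u)\ge0$.

A point may neither pass nor fail.

**Proposition 3.1.** *From a sentence (2.2) one can compute in polynomial time a test with the following properties. If the sentence is true, then every $a$ with $\|a\|\le1$ passes. If it is false, then some $a$ with $\|a\|\le1/800$ fails.*

*Proof.* **Step 1: a gap.** Put $M=800n$, $r=n+2n'$ and $z=(b,c,c')\in\mathbb R^r$. Define
$$\varphi(a,z)=f(b,c)^2+\sum_{i=1}^n\big((1+M^2a_i^2)b_i-2Ma_i\big)^2+\sum_{j=1}^{n'}(c_j^2+c_j'^2-1)^2 .$$
For each $a$, the function $\varphi(a,\cdot)$ is coercive, and its zeros lie in $[-1,1]^r$. If (2.2) is true, it has a zero for every $a$.

Suppose that (2.2) is false. The map $s\mapsto2s/(1+s^2)$ takes $[-1,1]$ onto itself. Hence $\varphi(a,\cdot)$ has a positive minimum for some $a\in[-1/M,1/M]^n$. The formula
$$\exists a\ \forall z:\quad \|a\|^2\le800^{-2}\ \text{ and }\ \varphi(a,z)>(r+1)t \tag{3.1}$$
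then holds for all small $t>0$.

In either case, let $J$ be given by Lemma 2.1 for (3.1), and put $\varepsilon=\theta_J$. If (2.2) is false, then (3.1) holds at $t=\varepsilon$.

**Step 2: isolated minimizers.** We use a deformation familiar from the critical point method [2]. Fix an even constant $D>\deg\varphi$ and let
$$\Phi(a,z)=\varphi(a,z)+\varepsilon\sum_{i=1}^r z_i^D .$$
The $i$th component of $\nabla_z\Phi$ is $D\varepsilon z_i^{D-1}$ plus terms of lower degree. For fixed $a$, the quotient of $\mathbb C[z]$ by these components is therefore finite-dimensional. So $\Phi(a,\cdot)$ has finitely many critical points, and its gradient has index one at each global minimizer $z^*$. If (2.2) is true, then
$$\Phi(a,z^*)\le r\varepsilon,\qquad\text{and hence}\qquad |z_i^*|\le r. \tag{3.2}$$

**Step 3: quadratic equations.** Introduce variables $g_1,g_2,\dots$ for the numbers $\theta_1,\dots,\theta_J$, for the monomials in $(a,z)$ of degree at most $D$, and finally for $\Phi$. There are polynomially many of them. They are defined by equations
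$$g_j=Q_j(a,z,g_1,\dots,g_{j-1}),\qquad \deg Q_j\le2.$$
Put $u=(z,g)$. Let $W$ consist of $\nabla_z\Phi$, written as a quadratic map in these variables, followed by the differences $g_j-Q_j$. Let $v$ be $(r+1)\varepsilon-\Phi$, written as a linear function of $g$.

The zeros of $W(a,\cdot)$ correspond to the critical points of $\Phi(a,\cdot)$, and the indices agree. Indeed, the triangular substitution $g'=g-Q$ has Jacobian one. It turns $W$ into $(\nabla_z\Phi+E(z,g'),\,g')$ with $E(z,0)=0$. Scaling $E$ to zero does not change the zero set.

If (2.2) is false, the point $a$ supplied by (3.1) at $t=\varepsilon$ fails.

Suppose that (2.2) is true and $\|a\|\le1$. A zero $u^*$ of $W(a,\cdot)$ that maximizes $v$ among the zeros corresponds to a global minimizer of $\Phi(a,\cdot)$. It is isolated, has index one, and satisfies $v\ge\varepsilon$. By (3.2), its coordinates are at most $r^D$ in absolute value. After rescaling $u$ by the factor $2mr^D$, where $m$ is the number of its coordinates, we have $\|u^*\|<1$.

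**Step 4: a uniform margin.** Let $\Theta(t)$ say that for every $a$ in the closed unit ball there are $a_0$ in that ball, a point $u^*$, and an open ball $\Omega$ centered at $u^*$, such that:

1. $u^*$ maximizes $v(a_0,\cdot)$ among the zeros of $W(a_0,\cdot)$, and is the only zero in $\overline\Omega$;
2. $\|u\|<1$ and $v(a,u)\ge t$ for $u\in\overline\Omega$;
3. $\|W(a_0,u)\|\ge2t$ and $\|W(a_0,u)\|\ge2\|W(a,u)-W(a_0,u)\|$ for $u\in\partial\Omega$.

After the norms are squared, this is a formula of polynomial length and bounded degree with three quantifier blocks. Let $L$ be given by Lemma 2.1.

Suppose that (2.2) is true. For each $a_0$, Step 3 provides $u^*$ and $\Omega$ such that these conditions hold for all $a$ near $a_0$ and all small $t>0$. By compactness, $\Theta(t)$ holds for all small $t>0$. Hence it holds at $t=\theta_L$. Condition 3 then gives $\|W(a,\cdot)\|\ge\theta_L$ on $\partial\Omega$, and
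$$\deg(W(a,\cdot),\Omega,0)=\deg(W(a_0,\cdot),\Omega,0)=1.$$
Thus every $a$ in the unit ball passes. $\square$

## 4. Construction of the tensors

Fix a test $(W,v,L)$. For a continuous map $\Psi$ on a nonnegative orthant, $\mathrm{CP}(\Psi)$ denotes the problem $x\wedge\Psi(x)=0$. A *$\delta$-perturbation* is a continuous map $\Delta$ on the orthant with $\|\Delta(x)\|\le\delta\|x\|^2$.

This class is preserved by replacing $\Delta(x)$ with $s^{-2}\Delta(sx)$, where $s>0$. So, when $\Psi$ is a homogeneous quadratic map, we may rescale $q$ by a positive factor in $\mathrm{CP}(\Psi+\Delta+q)$.

### 4.1. The inner map

Let $d=n+m+L+2$. The variables are
$$x=(T,x')\in\mathbb R\times\mathbb R^d,\qquad x'=(x_a,x_u,x_t,s_1,s_2)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^L\times\mathbb R^2 .$$
Constant terms and maps are split in the same way, with the index $0$ for the component paired with $T$. For $T>0$ put
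$$\xi=(a,u,t)=T^{-1}(x_a,x_u,x_t)-3e .$$
Set $t_0=1/2$ and $\nu=4^{-L}/2000$. Define $G=(G_0,G')$ by
$$\begin{aligned}
G_0&=\lambda\nu T^2t_L, & G_a&=200\lambda\nu T^2t_L\,a,\\
G_u&=\lambda T^2W(a,u), & (G_t)_j&=\lambda T^2(t_j-t_{j-1}^2)\quad(1\le j\le L),\\
G_{s_1}&=\lambda\big(T^2(4-\|\xi\|^2)-s_1^2\big),\quad & G_{s_2}&=\lambda\big(T^2v(a,u)-s_2^2\big).
\end{aligned}$$
Each component extends to a quadratic form in $x$. We choose a rational $\lambda\in(0,1]$ such that
$$\|G(x)\|\le\kappa\|x\|^2,\qquad \kappa=10^{-8}/d, \tag{4.1}$$
and such that (4.1) also holds when $v$ is replaced by the constant $-1$. A suitable $\lambda$ is found in polynomial time by summing the absolute values of the coefficients.

**Lemma 4.1.** *The only solution of $\mathrm{CP}(G)$ is zero. If $a^*$ fails, then $\mathrm{CP}(G+q)$ has no solution when $q_0=-1$, $q_a=-200a^*$, and the other entries of $q$ vanish.*

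*Proof.* Let $x$ solve one of these problems. Then $G_{s_1}\ge0$ and $G_{s_2}\ge0$. If $T=0$, these two inequalities force $x=0$, which is infeasible when $q_0=-1$.

If $T>0$, they give $\|\xi\|\le2$ and $v(a,u)\ge0$. All entries of $x_a,x_u,x_t$ are then positive, so the corresponding rows and row $0$ are equations. We obtain
$$t_j=\theta_j,\qquad W(a,u)=0,\qquad \lambda\nu\theta_LT^2=-q_0,\qquad 200\,q_0\,a=q_a .$$
The third equation is impossible for $q=0$. For the other constant term we get $a=a^*$, although $a^*$ fails. $\square$

**Lemma 4.2.** *There is $\delta_0>0$ with the following property. Suppose that $q_0=-1$, that $\|q'\|\le200$, and that $a^*=-q_a/200$ passes. Then, for every $\delta_0$-perturbation $\Delta$, the problem $\mathrm{CP}(G+\Delta+q)$ has a solution with $\|x\|\ge20$.*

*Proof.* Write $\theta=\theta_L$, $\gamma_j=4^{j-L-1}$ and $\omega=4^{-L-1}\theta$. Choose $\rho\in(0,1/4]$, independently of $a^*$, such that
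$$\|W(a,u)-W(a^*,u)\|\le\theta/2,\qquad |v(a,u)-v(a^*,u)|\le\theta/2$$
whenever $\|a^*\|\le1$, $\|u\|\le1$ and $\|a-a^*\|\le\rho$.

Let $\Omega$ be a ball showing that $a^*$ passes. Set $s_1=s_2=0$, and use $\tau=(\lambda\nu T^2)^{-1}$ in place of $T$. Consider the product domain $U$ given by
$$|\tau-\theta|<\theta/2,\qquad \|a-a^*\|<\rho,\qquad u\in\Omega,\qquad |t_j-\theta_j|<\gamma_j\theta_j\quad(1\le j\le L).$$
On $\overline U$ we have $\|\xi\|^2<3$. Thus $x\ge0$, and $x$ is bounded independently of $q$. Choose $\delta_0$ so small that this bound gives $\|\Delta(x)\|\le\rho/2$. Then $E=\nu\tau(q'+\Delta')$ satisfies
$$\|E\|\le\frac{4^{-L}}{2000}\cdot\frac{3\theta}2\cdot201<\omega .$$

The rows of $G+\Delta+q$ paired with $T,x_a,x_u,x_t$ vanish at every zero of the map
$$\Big(\tau-t_L-\tau\Delta_0,\ \ a-a^*-\Delta_0a+\tfrac1{200}\Delta_a,\ \ W(a,u)+E_u,\ \ \big(t_j-t_{j-1}^2+(E_t)_j\big)_j\Big). \tag{4.2}$$
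For the first two blocks, this follows from $G_0=t_L/\tau$ and $G_a=200(t_L/\tau)a$. We compare (4.2) with the product map
$$\big(\tau-\theta,\ \ a-a^*,\ \ W(a^*,u),\ \ (t_j-\theta_j)_j\big), \tag{4.3}$$
whose degree on $U$ is nonzero. On $\overline U$, the differences between corresponding blocks are bounded, respectively, by
$$\tfrac14\theta+\tfrac3{16}\theta<\tfrac12\theta,\qquad \big(\tfrac54+\tfrac1{200}\big)\tfrac\rho2<\rho,\qquad \tfrac12\theta+\omega<\theta,\qquad \tfrac34\gamma_j\theta_j+\|E\|<\gamma_j\theta_j .$$
The last estimate uses $|t_{j-1}^2-\theta_j|\le3\gamma_{j-1}\theta_j$ and $\omega\le\gamma_j\theta_j/4$.

At each point of $\partial U$, some block of (4.3) therefore has larger norm than the corresponding difference. The linear homotopy between the two maps has no zero on $\partial U$, so (4.2) has a zero in $U$.

At this zero, the two remaining rows equal
$$\lambda T^2(4-\|\xi\|^2+E_{s_1})\qquad\text{and}\qquad \lambda T^2(v(a,u)+E_{s_2}).$$
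Both are positive, since $\|\xi\|^2<3$ and $v(a,u)\ge\theta/2>\omega$. Hence $x$ is a solution. Finally, $T^2=(\lambda\nu\tau)^{-1}\ge2000$. $\square$

### 4.2. The outer map

Add two variables $h=(h_1,h_2)$ and put
$$H=h_1+h_2,\qquad y=x'-25He .$$
Define a homogeneous quadratic map $F$ on $\mathbb R^{d+3}$ by
$$\begin{aligned}
F_0&=G_0(x)+H(H-2T), & F_{h_1}&=-h_1^2+2h_2^2+T^2+\|y\|^2,\\
F'&=G'(x)+Hy, & F_{h_2}&=2h_1^2-h_2^2+T^2+\|y\|^2 .
\end{aligned}$$
Constant terms are now written $q=(q_0,q',p)$ with $p\in\mathbb R^2$. Note that
$$F(x,0)=\big(G(x),\|x\|^2,\|x\|^2\big). \tag{4.4}$$
The block $\left(\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right)$ is an N-matrix of the first category, a class studied by Kojima and Saigal [11].

**Lemma 4.3.** *If $p=0$ and $\|q'\|\le-q_0/4$, then every solution of $\mathrm{CP}(F+q)$ has $h=0$.*

*Proof.* Suppose that $H>0$. Since $F_{h_1}+F_{h_2}>0$, exactly one $h_i$ is positive. Its row gives
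$$T^2+\|y\|^2=H^2 .$$
It follows that $x'>0$ and $\|x\|\le26H\sqrt d$. By (4.1), $\|G(x)\|\le H^2/8$. Feasibility of row $0$ gives
$$0\le-q_0\le\tfrac98H^2-2HT. \tag{4.5}$$
Since $x'>0$, we have $G'+Hy+q'=0$. Hence
$$H\|y\|\le\tfrac18H^2+\tfrac9{32}H^2<\tfrac12H^2 .$$
So $\|y\|<H/2$ and $T>3H/4$, which contradicts (4.5). $\square$

**Lemma 4.4.** *Let $\mu=\max\{\|q'\|,\|p\|_\infty\}$. If $q_0\ge-\mu/200$, then $\mathrm{CP}(F+\Delta+q)$ has a solution for every $\kappa$-perturbation $\Delta$.*

*Proof.* If $\mu=0$, then zero is a solution. Otherwise we rescale so that $\mu=1$. By symmetry we may assume that $p_1\ge p_2$. We look for a solution with $T=0$.

Let $\rho=1/2$ if $\|q'\|\le1/5$, and let $\rho=2$ otherwise. For $h\in[0,3]^2$ and $\|y\|\le\rho$, put
$$x=\big(0,(y+25He)^+\big),\qquad E=(G(x),0,0)+\Delta(x,h),$$
where $(\cdot)^+$ is the componentwise positive part. Since $\|(x,h)\|^2\le24000d$, we have $\|E\|\le\eta:=10^{-3}$.

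For $w\in\mathbb R^2$ define
$$\alpha(w)=\max\Big\{0,\ w_1,\ -\frac{w_1+2w_2}3\Big\},\qquad \beta(w)=\max\Big\{0,\ -\frac{2w_1+w_2}3\Big\}.$$
Both functions are 1-Lipschitz for the maximum norm. If $w_1\ge w_2$, then
$$\beta(w)\le\alpha(w),\qquad \|w\|_\infty=\max\{w_1,-w_2\}\le2\alpha(w). \tag{4.6}$$

Take $w=p+\|y\|^2e+E_h$, so that $\|w\|_\infty<9$. Let $\Pi$ be the projection onto the ball of radius $\rho$. By Brouwer's theorem, the map
$$(h,y)\longmapsto\Big(\sqrt{\alpha(w)},\ \sqrt{\beta(w)},\ \Pi\big(y-(Hy+E'+q')\big)\Big)$$
has a fixed point. Applying (4.6) to $w-E_h$, we find that at this point
$$h_2^2\le h_1^2+2\eta,\qquad H^2\ge\tfrac12\big|\|p\|_\infty-\|y\|^2\big|-\eta. \tag{4.7}$$

If $\|y\|=\rho$, the projection condition gives $y^\top(Hy+E'+q')\le0$, and so $H\rho\le\|q'\|+\eta$. We exclude this in both cases.

- If $\rho=1/2$, then $\|p\|_\infty=1$, and (4.7) gives $H>1/2$ whenever $\|y\|\le\rho$. Thus $H\rho>1/4>\|q'\|+\eta$.
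- If $\rho=2=\|y\|$, then (4.7) gives $H>1$. Thus $H\rho>2>\|q'\|+\eta$.

Therefore $\|y\|<\rho$ and
$$Hy+E'+q'=0. \tag{4.8}$$
When $\rho=2$, this yields $2H\ge1/5-\eta$. So $H>1/11$ in both cases. In particular $y+25He>0$, the positive part has no effect, and (4.8) says that the rows paired with $x'$ vanish.

If $h_1=0$, then (4.7) would give $H^2\le2\eta<1/121$. Hence $\alpha(w)>0$, which implies $\alpha(w)=w_1+2\beta(w)$. The rows paired with $h_1$ and $h_2$ are
$$-\alpha+2\beta+w_1=0,\qquad 2\alpha-\beta+w_2=\max\{2w_1+w_2,0\}.$$
The second is nonnegative and vanishes if $h_2>0$. Finally, row $0$ equals
$$H^2+E_0+q_0\ge\tfrac1{121}-\tfrac1{1000}-\tfrac1{200}>0 .$$
Thus $(x,h)$ is a solution. $\square$

### 4.3. The tuple

**Theorem 4.1.** *Fix $N\ge3$ and $K\ge1$. From a test one can compute in polynomial time a rational $K$-tuple $\widehat{\mathcal A}$ of order $N$ and dimension $I=n+m+L+5$ with the following properties.*

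*(a) It is of type $\mathbb R_0$ and has degree zero, and every $\widehat q$ is feasible.*

*(b) If some $a$ with $\|a\|\le1/800$ fails, then $\widehat{\mathcal A}$ is not of type $\mathbb Q$.*

*(c) There is $\delta>0$ such that the following holds. Suppose that $\|\widehat{\mathcal A}'-\widehat{\mathcal A}\|\le\delta$ and $\mathrm{SOL}(\widehat{\mathcal A}',\widehat q)=\emptyset$. Let $q$ be the componentwise minimum of the vectors in $\widehat q$. Then $q_0<0$, and $q_a/(200q_0)$ is a point of the unit ball that does not pass.*

*Proof.* As in [6], we raise the order by multiplying by a form that is positive on the orthant away from the origin. For $z\in\mathbb R^I$ let
$$\mathcal Az^{N-1}=(e^\top z)^{N-3}F(z),$$
and let $\widehat{\mathcal A}$ consist of $K$ copies of $\mathcal A$. The map
$$z\mapsto Z=(e^\top z)^{(N-3)/2}z$$
is a homeomorphism of $\mathbb R^I_+$ that preserves supports. It satisfies $\mathcal Az^{N-1}=F(Z)$ and $\|z\|^{N-1}\le\|Z\|^2$. So $\mathrm{GOTCP}(\widehat{\mathcal A},\widehat q)$ is equivalent to $\mathrm{CP}(F+q)$, where $q$ is the componentwise minimum of $\widehat q$.

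Lemmas 4.1 and 4.3, together with (4.4), show that $\widehat{\mathcal A}$ is of type $\mathbb R_0$. They also prove (b), because $\|200a\|\le1/4$.

To find the degree, replace $v$ by $(1-s)v-s$ for $0\le s\le1$. The bound (4.1) persists by convexity, so all the resulting tuples are of type $\mathbb R_0$. They therefore have the same degree. At $s=1$ the point $a=0$ fails, so the tuple is not of type $\mathbb Q$. By Theorem 2.1, the degree is zero.

At $T=0$, $h=(1,1)$ and $y=e$, the bound (4.1) gives $\|G\|<1$, and all components of $F$ are positive. Large multiples of this point are feasible for any given $q$. This proves (a).

For (c), let $\delta=\min\{\delta_0,\kappa\}$ and define
$$\Delta(Z)=\bigwedge_{k=1}^K(\mathcal A_k'z^{N-1}+q_k)-F(Z)-q .$$
Comparing the minima and using the Cauchy–Schwarz inequality, we get
$$\|\Delta(Z)\|^2\le\sum_k\|(\mathcal A_k'-\mathcal A)z^{N-1}\|^2\le\delta^2\|Z\|^4 .$$
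So $\Delta$ is a $\delta$-perturbation, and $\mathrm{CP}(F+\Delta+q)$ has no solution. Lemma 4.4 gives $q_0<-\mu/200$. After rescaling, $q_0=-1$ and $\mu<200$, so $-q_a/200$ lies in the unit ball.

Suppose that this point passes. Apply Lemma 4.2 with the first $d+1$ components of $\Delta(\cdot,0)$, and let $x$ be the resulting solution. By (4.4), the last two rows at $(x,0)$ are at least $(1-\delta)\|x\|^2-200>0$. Then $(x,0)$ solves $\mathrm{CP}(F+\Delta+q)$, a contradiction. $\square$

## 5. Solvability results

In the decision problems below, $N$ and $K$ are fixed, the dimension is part of the input, and all data are rational numbers written in binary.

**Proposition 5.1.** *Fix $N\ge3$ and $K\ge1$. From a sentence (2.2) one can compute in polynomial time a tuple $\widehat{\mathcal A}$ of type $\mathbb R_0$ and degree zero, for which every $\widehat q$ is feasible, such that:*

*(a) if the sentence is true, all tuples in a neighborhood of $\widehat{\mathcal A}$ are of type $\mathbb Q$;*

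*(b) if the sentence is false, $\widehat{\mathcal A}$ is not of type $\mathbb Q$.*

*Proof.* Apply Theorem 4.1 to the test of Proposition 3.1. $\square$

**Theorem 5.1.** *For fixed $N\ge3$ and $K\ge1$, deciding type $\mathbb Q$ and deciding type $\mathbb Q_0$ are $\forall\exists\mathbb R$-complete. Both remain hard for tuples promised to be of type $\mathbb R_0$ and degree zero.*

*Proof.* Equation (2.1) and feasibility of a given vector are quantifier-free conditions of polynomial length. Both definitions are therefore universal-existential sentences. Hardness follows from Theorem 2.2 and Proposition 5.1, since the two types agree when every $\widehat q$ is feasible. $\square$

**Remark 5.1.** The types $\mathbb R_0$, $\mathbb G$, $\mathbb R$, $\mathbb E$ and $\mathbb P$ of [4] are defined by universal sentences. Suppose that, for some $N\ge3$ and $K\ge1$, type $\mathbb Q$ were characterized among tuples of type $\mathbb R_0$ and degree zero by a Boolean combination of universal and existential sentences, constructible in polynomial time. Such a combination can be written as an existential-universal sentence. Theorem 5.1 would then give $\forall\exists\mathbb R=\exists\forall\mathbb R$.

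**Remark 5.2.** The result on type $\mathbb Q$ does not extend to $N=2$ unless $\forall\exists\mathbb R=\Pi_2^p$. For matrices, the solvable $\widehat q$ form a finite union of polyhedral cones, each defined by inequalities of polynomial bit length [15, Chapter 10]. A vector outside the union violates one inequality from each cone. The resulting strict system has a rational solution of polynomial bit length. Solvability for a given rational $\widehat q$ is in NP, so deciding type $\mathbb Q$ is in $\Pi_2^p$.

For $N\ge3$, short unsolvable constant terms need not exist. The next result uses no assumption from complexity theory.

**Theorem 5.2.** *Fix $N\ge3$ and $K\ge1$. For every $J\ge4$ there is a rational tuple of dimension $2J+8$, with entries of $O(J)$ bits, which is of type $\mathbb R_0$ and degree zero but not of type $\mathbb Q$, and which has the following properties.*

*(a) Every unsolvable integer $\widehat q$ has an entry of absolute value greater than $2^{2^J}/400$.*

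*(b) If the entries of $\widehat q$ are independent standard Gaussian variables, then $\widehat q$ is unsolvable with probability at most $112K^2\,2^{-2^J}$.*

*Proof.* Take $n=1$, $m=J$, $L=J+2$ and $u_0=1/2$. Consider the test
$$W_j=u_j-u_{j-1}^2\quad(1\le j\le J),\qquad v=4(a-u_J)^2-u_J^2 .$$
The only zero of $W$ is $u^*=(\theta_1,\dots,\theta_J)$, and it has index one. Write $\theta=\theta_J$. The point $a=\theta<1/800$ fails.

Let $|a|\le1$ and $a\notin(\theta/4,2\theta)$. Let $\Omega$ be the ball of radius $\theta/16$ about $u^*$. On $\overline\Omega$,
$$v\ge\Big(4\big(\tfrac{11}{16}\big)^2-\big(\tfrac{17}{16}\big)^2\Big)\theta^2>\tfrac12\theta^2,\qquad \|W(u)\|\ge\tfrac14\|u-u^*\|.$$
The second estimate holds because $|u_j+\theta_j|\le3/4$ for $j\ge1$. Since $\theta_L=\theta^4\le\min\{\theta^2/2,\theta/64\}$, the point $a$ passes.

Now apply Theorem 4.1. For every unsolvable $\widehat q$, its componentwise minimum $q$ satisfies
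$$50\theta<q_a/q_0<400\theta .$$
If the entries are integers, then $|q_a|\ge1$, which gives (a). For (b), the ratio $q_a/q_0$ is one of $K^2$ ratios of independent standard Gaussian variables. Each has density at most $1/\pi$, and $350/\pi<112$. $\square$

## 6. Stability

**Theorem 6.1.** *For fixed $N\ge3$ and $K\ge1$, deciding whether a GOTCP is stable, and deciding whether it is stable at a given rational solution $x_*$, are $\forall\exists\mathbb R$-complete. Both remain hard when $\widehat q=0$, $x_*=0$, and the tuple is promised to be of type $\mathbb R_0$ and degree zero.*

*Proof.* Let $\widehat{\mathcal A}$ be given by Proposition 5.1, so that $\mathrm{SOL}(\widehat{\mathcal A},0)=\{0\}$. The two notions of stability then coincide.

If the sentence is false, some $\widehat q$ is unsolvable. So are all its positive multiples, and $\mathrm{GOTCP}(\widehat{\mathcal A},0)$ is not stable.

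If the sentence is true, all problems near $(\widehat{\mathcal A},0)$ have solutions. These solutions tend to zero as the data tend to $(\widehat{\mathcal A},0)$. Otherwise, normalizing a sequence of solutions bounded away from zero and passing to a limit would give a unit vector in $\mathrm{SOL}(\widehat{\mathcal A},0)$. Hence the problem is stable. This proves hardness.

For membership, let $S(\varepsilon,\delta)$ say that for all data $(\widehat{\mathcal A}',\widehat q')$ within distance $\delta$ of the given data, there are
$$x\in\mathrm{SOL}(\widehat{\mathcal A},\widehat q),\qquad x'\in\mathrm{SOL}(\widehat{\mathcal A}',\widehat q'),\qquad \|x-x'\|<\varepsilon .$$
This is a universal-existential formula. It remains true when $\varepsilon$ increases or $\delta$ decreases.

Apply Lemma 2.1 to the formula $\exists\delta>0\ S(t,\delta)$. It gives $J$ such that stability is equivalent to $\exists\delta>0\ S(\theta_J,\delta)$. Define $\theta_J$ by quadratic equations, and apply the lemma again, this time to $S(\theta_J,t)$. It gives $J'$ such that stability is equivalent to $S(\theta_J,\theta_{J'})$. The variables defining these two constants can be placed in the universal block. We obtain a universal-existential sentence of polynomial length.

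For stability at $x_*$, take $x=x_*$ in $S$. Isolation of $x_*$ means that, for all small $t>0$, no other solution lies within distance $t$ of $x_*$. Lemma 2.1 turns this condition into a universal sentence of polynomial length. $\square$

**Remark 6.1.** We have not used [4, Theorems 5.2 and 5.4], which assert stability for type $\mathbb P_0$ without a degree hypothesis. Those statements need a further assumption. Take $K=1$, $N=4$ and
$$\mathcal Ax^3=\big(-x_2(x_1-x_2)^2,\ x_2^3\big)^\top,\qquad q=(0,-1)^\top .$$
Adding any positive multiple of the identity tensor gives a $\mathbb P$ tensor: use the second index if $x_2\neq0$, and the first index otherwise. So $\mathcal A$ is of type $\mathbb P_0$. The solution set is $\{(1,1)^\top\}$. However, the problem is infeasible for $q=(-\delta,-1)^\top$ with any $\delta>0$.

## 7. Concluding remarks

For tuples of type $\mathbb R_0$, a nonzero degree guarantees type $\mathbb Q$ and stability of the homogeneous problem. We have shown that, in every order $N\ge3$, deciding either property at degree zero is $\forall\exists\mathbb R$-hard, and that the unrestricted problems belong to $\forall\exists\mathbb R$.

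Three questions remain open. Our tensors are not symmetric, and we do not know whether Theorem 5.1 holds for symmetric tensors. In view of Remark 6.1, one may ask for the complexity of stability within type $\mathbb P_0$. Finally, the strong $\mathbb Q$ property of [6] allows arbitrary terms of lower degree. Lemma 4.4 does not control arbitrary linear terms, so our construction does not determine the complexity of that property.
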